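\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}

\title{The entanglement cost of convex split with correlated positions and of port-based teleportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex-split lemma lets Alice deliver the part $Q$ of a state $\rho_{PQ}$ to Bob by telling him which of many disjoint registers, or positions, to keep. Anshu, Jain and Warsi showed that pairwise independent positions suffice when $Q$ is classical, which shrinks the shared resource exponentially. They asked about a fully quantum analogue. We show that for $n$ copies of any state that is not classical on $Q$, at communication rates close to the optimum $I=I(P:Q)$, a protocol of this form needs $2^{nI-o(n)}$ ebits. This holds however the positions are correlated, and even with free shared randomness.

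The bound persists up to a single-letter threshold $J$, the least value of $I(P:W)$ over separable decompositions of $\rho_{PQ}$ with label $W$. It is infinite for entangled states. Above rate $J$ no entanglement is needed. At rates strictly between $I$ and $J$, if Bob may apply one of $2^{n\gamma}$ corrections before selecting a position, the optimal exponent of the entanglement is exactly $\max\{I-\gamma,0\}$.

As an application, we show that port-based teleportation in dimension $d$ with entanglement fidelity $f$ needs at least $\frac{f^2d^2}{16}\log\frac{fd}{32}$ ebits, for every resource state and any number of ports. For fixed $f\in(0,1)$ and large $d$, this is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Shared entanglement reduces the communication needed for many quantum tasks. It is often treated as free, although it has to be distributed and stored. Once a method is known to reach the optimal communication, it is therefore natural to ask how much entanglement the method requires.

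This question is pressing for the convex-split method of Anshu, Devabathini and Jain \cite{ADJ}. There Bob holds many registers, called positions, and Alice's message names the one he should keep. The positions are independent, so a message of $k$ bits is backed by $2^k$ copies of an entangled state. In their work on measurement compression, Anshu, Jain and Warsi \cite{AJW} found that classical positions need only be pairwise independent, and can thus be generated from a short shared seed. In their conclusion they asked whether a fully quantum form of pairwise independence, or overlapping qubits \cite{CRSV}, could give a similar saving in entanglement. We determine how far their lemma can be extended in the asymptotic and i.i.d.\ setting.

\medskip
\noindent{\bf The task:} Reference holds the register $P$ of a state $\rho_{PQ}$, and Alice holds a purification of $\rho_P$. Using a shared state and one classical message, Alice and Bob must arrange that $P$ and a register of Bob are close to $\rho_{PQ}$. Shared randomness is free. We count the number $M$ of messages and the number $E$ of ebits. We also let Bob apply one of $g$ operations, called corrections, before he selects a position. The case $g=1$ is the convex-split form, with arbitrarily correlated positions. The case $g=M$ includes every one-way protocol.

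\medskip
\noindent{\bf Port-based teleportation:} When $\rho_{PQ}$ is maximally entangled and $g=1$, the task is port-based teleportation \cite{IH}. Since the positions (ports) are disjoint, Bob can process all of them before the message arrives. Applications such as non-local computation \cite{BK} rest on this property.

\medskip
\noindent{\bf Our results:} Let $I=I(P:Q)_\rho$ and
\begin{equation}\label{eq:J}
J=\min\Big\{I(P:W)\;:\;\rho_{PQ}=\sum_w p(w)\,\alpha^w_P\otimes\beta^w_Q\Big\},
\end{equation}
where $\alpha^w,\beta^w$ are states and the classical register $W$ holds $w$. For entangled $\rho$ we put $J=\infty$. For $n$ copies of $\rho$, at most $2^{nr}$ messages and at most $2^{n\gamma}$ corrections, we prove the following (Section \ref{sec:iid}).
\begin{itemize}
\item If $I<r<J$, the least entanglement that gives vanishing error has exponent exactly $\max\{I-\gamma,0\}$. When $\gamma<I$, a smaller exponent makes the fidelity exponentially small. For entangled $\rho$, the lower bound needs no limit on the communication.
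\item If $r>J$, then $O(n)$ shared random bits suffice, with no entanglement and $g=1$.
\item $J=I$ if and only if $\rho$ is classical on $Q$.
\end{itemize}
So at the optimal rate and with $g=1$, the saving found in \cite{AJW} is available for exactly the states treated there. For every other state, independent positions already have the best exponent.

For example, let $P$ be a uniform bit and let $Q$ be $\ket0$ or $\ket+$ according to this bit. Then $I\approx0.601$. The only product vectors in the support of $\rho$ are $\ket0\ket0$ and $\ket1\ket+$, so $J=1$. With $g=1$, the entanglement has exponent $0.60\ldots$ at every rate strictly between $I$ and $1$. Above rate $1$ no entanglement is needed.

Our lower bounds follow from a one-shot inequality (Section \ref{sec:oneshot}). For teleportation in dimension $d$ with entanglement fidelity $f$, it gives (Section \ref{sec:pbt})
$$gE\;\ge\;\frac{f^2d^2}{16}\log\frac{fd}{32}.$$

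\medskip
\noindent{\bf Techniques for the lower bound:} Entanglement is monogamous \cite{KW}, so a state with few ebits is nearly separable between Alice and a typical position. We use the version of this principle due to Brand\~ao and Harrow \cite{BH}. It does not suffice by itself, because Alice does not announce a typical position. Her measurement may favour the few that are entangled.

We therefore split Alice's space, separately for each message, according to whether that message has probability above or below a threshold $\lambda$. The parts above the threshold carry only $\log(1/\lambda)$ bits about $P$, which is too little to create the required correlation. On the parts below it, replacing the positions by separable states has an effect of order $\lambda gE$. Taking $\lambda$ slightly above $2^{-nI}$ reduces a protocol with little entanglement to one with none, and a sampling argument shows that the latter needs rate $J$.

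\medskip
\noindent{\bf Connection with the approach of Anshu and Jain:} Anshu and Jain \cite{AJ} gave a positive answer to the question of \cite{AJW} by changing the form of the protocol. They reach near-optimal one-shot communication with a linear number of ebits, and their decoder applies a unitary that depends on the whole message. Our result shows that such a change is unavoidable: below rate $J$, any protocol with $2^{o(n)}$ ebits needs $2^{nI-o(n)}$ corrections. The converses for convex splitting in \cite{CG,Wilde} bound the number of independent positions, and do not constrain the entanglement of correlated ones.

\section{Quantum information theory}

Registers are finite dimensional and logarithms are in base $2$. A \emph{test} is an operator $0\le T\le\id$. A state is \emph{classical on $Q$} if it has the form $\sum_q p(q)\rho^q_P\otimes\ketbra{q}_Q$ for an orthonormal basis of $Q$. We always restrict $P$ to the support of $\rho_P$. We use the following quantities.
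\begin{enumerate}
\item {\bf Fidelity.} $\F(X,Y)=\|\sqrt X\sqrt Y\|_1$ for $X,Y\ge0$.
\item {\bf Entropies.} $S$, $I(\cdot:\cdot)$ and $\D(\cdot\|\cdot)$ denote von Neumann entropy, mutual information and relative entropy.
\item {\bf Entanglement of formation} \cite{BDSW}. $E_F(\theta_{AB})$ is the minimum of $\sum_s q(s)S(\theta^s_A)$ over decompositions $\theta=\sum_sq(s)\theta^s$ into pure states. A state made from $E$ ebits by local operations and classical communication has $E_F\le E$.
\end{enumerate}
We need these facts. See \cite{Watrous} for the textbook statements.

\begin{fact}[Fidelity]\label{fact:fid}
Let $\rho$ be a state. If $X,X',X''\ge0$ have purifications with $\ket X=\ket{X'}+\ket{X''}$, then $\F(X,\rho)\le\F(X',\rho)+\F(X'',\rho)$. If $\Tr X\le1$ and $T$ is a test, then
$$\F(X,\rho)\le\sqrt{\Tr\, TX}+\sqrt{1-\Tr\, T\rho}.$$
\end{fact}
The first statement follows from Uhlmann's theorem. The second is monotonicity under the measurement $\{T,\id-T\}$.

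\begin{fact}[Relative entropy]\label{fact:rel}
Relative entropy is jointly convex and monotone under channels. For states, $\F(\alpha,\sigma)\ge2^{-\D(\alpha\|\sigma)/2}$, and $\alpha\le k\sigma$ implies $\D(\alpha\|\sigma)\le\log k$. If $\alpha$ has marginals $\alpha_1,\dots,\alpha_m$, then $\sum_i\D(\alpha_i\|\sigma)\le\D(\alpha\|\sigma^{\otimes m})$. For every test $H$ and $\mu>0$,
\begin{equation}\label{eq:var}
\mu\,\Tr H\alpha\le\D(\alpha\|\sigma)+2^{\mu+1}\,\Tr H\sigma.
\end{equation}
\end{fact}
To see (\ref{eq:var}), measure $\{H,\id-H\}$ and use the classical variational formula. It gives $\mu\Tr H\alpha\le\D(\alpha\|\sigma)+\log(1+(2^\mu-1)\Tr H\sigma)$, and $\log(1+x)\le2x$ for $x\ge0$.

\begin{fact}[Hoeffding's inequality \cite{Hoeffding} and typicality]\label{fact:hoef}
The mean of $s$ samples in $[0,1]$, drawn independently or without replacement, deviates from its expectation by more than $\kappa$ with probability at most $2e^{-2\kappa^2s}$. For a state $\sigma$ and $\delta>0$, the eigenvalues of $\sigma^{\otimes n}$ outside $[2^{-n(S(\sigma)+\delta)},2^{-n(S(\sigma)-\delta)}]$ have exponentially small total weight. Every projector of rank at most $2^{n(S(\sigma)-\delta)}$ also has exponentially small weight in $\sigma^{\otimes n}$.
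\end{fact}

\begin{fact}[Recovery \cite{Petz,HJPW}]\label{fact:petz}
If a channel $W\to Q$ maps $\rho_{PW}$ to $\rho_{PQ}$ and $I(P:W)=I(P:Q)$, then some channel $Q\to W$ maps $\rho_{PQ}$ to $\rho_{PW}$.
\end{fact}

\begin{fact}[No broadcasting \cite{BCFJS}]\label{fact:nb}
Suppose that a channel $Q\to QQ'$ maps each of two states to a state whose marginals both equal the input. Then the two states commute.
\end{fact}

\section{A one-shot lower bound on entanglement}\label{sec:oneshot}

We give Alice an output register $O$, so that coherent tasks are covered as well. It is trivial in the task of the introduction.

\begin{definition}[Protocols]\label{def:prot}
Let $\rho_{POQ}$ be a state and let $\ket\psi_{PP'}$ purify $\rho_P$, with $P'$ held by Alice. An $(M,g,E)$-protocol for $\rho$ consists of
\begin{itemize}
\item a state $\theta_{AB}$ shared by Alice ($A$) and Bob ($B$), with $E_F(\theta)\le E$;
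\item Alice's measurement operators $V_j:P'A\to OG$, for $j\in[M]$, with $\sum_jV_j^\dagger V_j=\id$;
\item a partition of $[M]$ into at most $g$ classes and, for each class $\mathcal C$, a channel $\mathcal D_{\mathcal C}:B\to\bigotimes_{j\in\mathcal C}Q_j$, where each $Q_j$ is a copy of $Q$.
\end{itemize}
Alice measures, discards $G$ and sends her outcome $j$. Bob applies the channel of the class containing $j$ and outputs $Q_j$. The fidelity of the protocol is $\F(\omega,\rho)$, where $\omega_{POQ}$ is the output averaged over $j$.
\end{definition}

\begin{remark}
The partition only requires that the decoders within a class can be run jointly. Computing the $j$-th of many pairwise independent strings from a classical seed has $g=1$, since Bob can compute all of them. Decoders that read overlapping quantum registers generally need different classes. This happens, for instance, if $Q$ is cut into blocks and Bob selects a position separately for each block.
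\end{remark}

\begin{definition}
A test $L$ on $POQ$ is \emph{$Q$-measured} if $L=\sum_yL^y_{PO}\otimes\Lambda^y_Q$ for a measurement $\{\Lambda^y\}$ and tests $L^y$. The set $\Sep_M(\rho_P)$ consists of the operators
$$\xi=\sum_w\nu(w)\,\alpha^w_{PO}\otimes\beta^w_Q\qquad\text{with}\qquad \Tr\,\xi\le1,\quad\alpha^w\ge0,\quad\alpha^w_P\le M\rho_P,$$
where $\nu$ is a probability distribution and the $\beta^w$ are states.
\end{definition}

The set $\Sep_M(\rho_P)$ stands in for the outputs of protocols with $M$ messages and no entanglement. The theorem uses two tests. One certifies that $P$ and $Q$ are strongly correlated, and the other rejects this set.

\begin{theorem}\label{thm:oneshot}
Let $T$ be a test on $PQ$ with $\Tr\, T(\rho_P\otimes\sigma_Q)\le t$ for all states $\sigma_Q$. Let $L$ be a $Q$-measured test with $\Tr L\xi\le b$ for all $\xi\in\Sep_M(\rho_P)$. For all $\lambda,\mu>0$, the output of every $(M,g,E)$-protocol satisfies
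$$\F(\omega,\rho)\le\sqrt{1-\Tr\, T\rho}+\sqrt{1-\Tr L\rho}+\sqrt{\frac t\lambda}+\sqrt{\frac{\lambda gE+2^{\mu+1}b}{\mu}}.$$
\end{theorem}

\noindent{\it Outline of the proof:} We write a purification of $\omega$ as a sum of two vectors, according to whether Alice's message has probability above or below $\lambda$. The test $T$ rejects the first part. On the second part we replace each position by a separable state, and then the test $L$ rejects.

\begin{proof}
{\bf 1. Splitting the output:} Let $\theta^j_{AQ}$ be the marginal on $AQ_j$ of $\mathcal D_{\mathcal C}(\theta)$, where $j\in\mathcal C$. Note that $\theta^j_A=\theta_A$. Define a completely positive map from $A$ to $PO$, and an operator on $A$, by
$$\mathcal E_j(X)=\Tr_G\big[V_j(\ketbra\psi\otimes X)V_j^\dagger\big],\qquad m_j=\mathcal E_j^\dagger(\id).$$
Then $\omega=\sum_j\mathcal E_j(\theta^j)$ and $\sum_jm_j=\id_A$. Since $V_j^\dagger V_j\le\id$, every $X_{AQ}\ge0$ satisfies
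\begin{equation}\label{eq:dom}
\Tr_O\,\mathcal E_j(X_{AQ})\le\rho_P\otimes X_Q.
\end{equation}
Let $K_j$ project onto the eigenvalues of $m_j$ that are at most $\lambda$, and let $K_j^\perp=\id-K_j$. Put
$$\omega'=\sum_j\mathcal E_j(K_j^\perp\theta^jK_j^\perp),\qquad\omega''=\sum_j\mathcal E_j(K_j\theta^jK_j).$$
Because $K_j$ commutes with $m_j$, we have $\Tr\,\omega'+\Tr\,\omega''=\sum_j\Tr\, m_j\theta_A=1$.

Take any purifications $\ket{\theta^j}$ on a common space. The vector $\sum_j\ket j\otimes V_j\ket\psi\ket{\theta^j}$ purifies $\omega$. Inserting $K_j^\perp+K_j$ before $\ket{\theta^j}$ writes it as a sum of purifications of $\omega'$ and $\omega''$. By Fact \ref{fact:fid},
\begin{equation}\label{eq:split}
\F(\omega,\rho)\le\sqrt{1-\Tr\, T\rho}+\sqrt{\Tr\, T\omega'}+\sqrt{1-\Tr L\rho}+\sqrt{\Tr L\omega''}.
\end{equation}

\medskip
\noindent{\bf 2. The part above the threshold:} By (\ref{eq:dom}), $\omega'_{PQ}\le\rho_P\otimes Z_Q$, where $Z=\sum_j\Tr_A[K_j^\perp\theta^jK_j^\perp]$. Since $K_j^\perp\le m_j/\lambda$, we have $\Tr Z\le\sum_j\Tr\, m_j\theta_A/\lambda=1/\lambda$. Hence
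\begin{equation}\label{eq:heavy}
\Tr\, T\omega'\le t/\lambda.
\end{equation}

\medskip
\noindent{\bf 3. The part below the threshold:} Write $L=\sum_yL^y\otimes\Lambda^y$, and let $\Lambda$ also denote the channel that measures $Q$ and records $y$. Apply Claim \ref{claim:mono} below to each class. This gives separable states $\sigma^j_{AQ}$ with $\sigma^j_A=\theta_A$ and
$$\sum_{j\in[M]}\D\big(\Lambda(\theta^j)\,\|\,\Lambda(\sigma^j)\big)\le gE.$$
We have $0\le K_j\mathcal E_j^\dagger(L^y)K_j\le K_jm_jK_j\le\lambda\id$. Therefore
$$H_j=\frac1\lambda\sum_yK_j\mathcal E_j^\dagger(L^y)K_j\otimes\ketbra y$$
is a test. With $\xi=\sum_j\mathcal E_j(K_j\sigma^jK_j)$, these tests satisfy
$$\lambda\sum_j\Tr H_j\Lambda(\theta^j)=\Tr L\omega'',\qquad\lambda\sum_j\Tr H_j\Lambda(\sigma^j)=\Tr L\xi.$$
Summing (\ref{eq:var}) over $j$ and multiplying by $\lambda$ gives
\begin{equation}\label{eq:light}
\mu\,\Tr L\omega''\le\lambda gE+2^{\mu+1}\,\Tr L\xi.
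\end{equation}

It remains to check that $\xi\in\Sep_M(\rho_P)$. Its trace is $\sum_j\Tr K_jm_jK_j\theta_A\le1$. Write $\sigma^j=\sum_zp_j(z)\,\tau^{j,z}_A\otimes\beta^{j,z}_Q$ as a mixture of product states. For $w=(j,z)$, set
$$\nu(w)=p_j(z)/M,\qquad\alpha^w=M\,\mathcal E_j(K_j\tau^{j,z}K_j).$$
Then $\xi=\sum_w\nu(w)\alpha^w\otimes\beta^w$, and $\alpha^w_P\le M\rho_P$ by (\ref{eq:dom}). Thus $\Tr L\xi\le b$. Substituting (\ref{eq:heavy}) and (\ref{eq:light}) into (\ref{eq:split}) proves the theorem.
\end{proof}

\subsection*{Claim used in the theorem}

The following is the chain rule argument of \cite{BH}, in the form that we need.

\begin{claim}[Monogamy]\label{claim:mono}
Apply a channel $B\to Q_1\dots Q_N$ to $\theta_{AB}$, and let $\theta^j$ be the resulting marginal on $AQ_j$. For every measurement $\Lambda$ on $Q$ there are separable states $\sigma^j_{AQ}$ with $\sigma^j_A=\theta_A$ and
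$$\sum_{j=1}^N\D\big(\Lambda(\theta^j)\,\|\,\Lambda(\sigma^j)\big)\le E_F(\theta).$$
\end{claim}
\begin{proof}
First let $\theta$ be pure. Measure each $Q_j$ with $\Lambda$, obtaining $Y_j$. The outcomes are classical, so
$$\sum_jI(A:Y_j|Y_1\dots Y_{j-1})=I(A:Y_1\dots Y_N)\le S(\theta_A).$$
Let $z$ be a value of $Y_1\dots Y_{j-1}$, with probability $p_j(z)$. Let $\theta^{j,z}$ be the conditional state of $AQ_j$ before $Q_j$ is measured. Then $\theta^j=\sum_zp_j(z)\theta^{j,z}$. Put $\sigma^j=\sum_zp_j(z)\,\theta^{j,z}_A\otimes\theta^{j,z}_Q$, which has marginal $\theta_A$. By joint convexity,
$$\D\big(\Lambda(\theta^j)\|\Lambda(\sigma^j)\big)\le\sum_zp_j(z)\,\D\big(\Lambda(\theta^{j,z})\|\theta^{j,z}_A\otimes\Lambda(\theta^{j,z}_Q)\big)=I(A:Y_j|Y_1\dots Y_{j-1}).$$
For mixed $\theta$, average these states over an optimal decomposition into pure states and use joint convexity again.
\end{proof}

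\section{Asymptotic and i.i.d.\ analysis}\label{sec:iid}

We begin with the threshold $J$. Let $\mathcal K$ be the convex hull of the pairs $\big(\alpha_P\otimes\beta_Q,\ \D(\alpha\|\rho_P)\big)$, where $\alpha$ and $\beta$ are states. It is compact, since $\rho_P$ is invertible. Any decomposition of $\rho$ as in (\ref{eq:J}) has $I(P:W)=\sum_wp(w)\D(\alpha^w\|\rho_P)$. Hence
\begin{equation}\label{eq:K}
J=\min\{v:(\rho_{PQ},v)\in\mathcal K\}.
\end{equation}
For separable $\rho$, the minimum is therefore attained with a finite $W$.

Classical extensions of separable states were studied in \cite{LL}. The next claim is a form of the no-local-broadcasting principle \cite{PHH}.

\begin{claim}\label{claim:J}
$J\ge I$, with equality if and only if $\rho_{PQ}$ is classical on $Q$.
\end{claim}
\begin{proof}
The channel $w\mapsto\beta^w$ maps $\rho_{PW}$ to $\rho_{PQ}$, so $J\ge I$. If $\rho$ is classical on $Q$, taking $W$ to be the basis label gives equality.

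Suppose that $J=I$, and fix an optimal decomposition. By Fact \ref{fact:petz}, a channel on $Q$ recovers $\rho_{PW}$. Follow it by reading $w$ and preparing $\beta^w\otimes\beta^w$. This produces a state on $PQQ'$ whose marginals on $PQ$ and $PQ'$ both equal $\rho$. The same channel therefore broadcasts every operator $\Tr_P[(X\otimes\id)\rho]$ with $X\ge0$. By Fact \ref{fact:nb} these operators commute, so they are diagonal in a common basis. They span all the blocks $\langle i|_P\,\rho\,|i'\rangle_P$, so $\rho$ is classical on $Q$ in that basis.
\end{proof}

\subsection{A converse bound}

\begin{theorem}\label{thm:converse}
Fix a state $\rho_{POQ}$ with $I=I(P:Q)_\rho$, and fix $\delta>0$. Assume one of the following.
\begin{itemize}
\item[(a)] $O$ is trivial and $M\le2^{nr}$, for a fixed $r$ with $0\le r<J$.
\item[(b)] $\rho$ is entangled between $PO$ and $Q$, and $M$ is arbitrary.
\end{itemize}
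Then there is $c>0$ such that, for all large $n$, every $(M,g,E)$-protocol for $\rho^{\otimes n}$ with $gE\le2^{n(I-\delta)}$ has fidelity at most $2^{-cn}$.
\end{theorem}
\begin{proof}
Let $\eta=\delta/5$. Take the tests $T$ and $L$ of Claims \ref{claim:T} and \ref{claim:L} below, with a common constant $c_0$. Apply Theorem \ref{thm:oneshot} with
$$t=2^{-n(I-3\eta)},\qquad b=2^{-c_0n},\qquad\lambda=2^{-n(I-4\eta)},\qquad\mu=1.$$
The fidelity is at most $2\cdot2^{-c_0n/2}+2^{-\eta n/2}+\sqrt{2^{-\eta n}+4\cdot2^{-c_0n}}$.
\end{proof}

The first corollary restates the theorem in the language of \cite[Lemma 1]{AJW}.

\begin{corollary}\label{cor:lemma}
Fix $\rho_{PQ}$ and $0\le r<J$. For each $n$, let $Q_1,\dots,Q_N$ be copies of $Q^n$, with $N\le2^{nr}$. If $\rho$ is entangled, $N$ may be arbitrary. Let $\tau^{(j)}$ be states on $P^nQ_1\dots Q_N$ with $\tau^{(j)}_{P^nQ_j}=\rho^{\otimes n}$. If states $\bar\sigma_{Q_1\dots Q_N}$ satisfy
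$$\D\Big(\frac1N\sum_j\tau^{(j)}\,\Big\|\,\rho_P^{\otimes n}\otimes\bar\sigma\Big)=o(n),$$
then $S(\bar\sigma)\ge2^{nI-o(n)}$.
\end{corollary}
\begin{proof}
The two states have fidelity $2^{-o(n)}$ by Fact \ref{fact:rel}. Let Alice and Bob share a purification of $\bar\sigma$. By Uhlmann's theorem, an isometry of Alice reaches the same fidelity with $N^{-1/2}\sum_j\ket j\ket{\tau^{(j)}}$. She measures $j$ and Bob keeps $Q_j$. By monotonicity, this is an $(N,1,S(\bar\sigma))$-protocol of fidelity at least $2^{-o(n)}$. Apply Theorem \ref{thm:converse} for every $\delta>0$.
\end{proof}

For a state that is classical on $Q$, pairwise independence gives $S(\bar\sigma)=O(n)$ at every rate above $I$. For any other state, Claim \ref{claim:J} leaves an interval of rates above $I$ in which the rank of $\bar\sigma$ must be doubly exponential in $n$.

\begin{corollary}[State splitting]\label{cor:split}
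Let $\Psi_{POQ}$ be pure with $I=I(P:Q)>0$. Protocols for $\Psi^{\otimes n}$ with fidelity $2^{-o(n)}$ have $gE\ge2^{nI-o(n)}$, whatever the number of messages.
\end{corollary}
\begin{proof}
Since $I>0$, the state $\Psi_Q$ is mixed. So case (b) of Theorem \ref{thm:converse} applies.
\end{proof}

This covers the state $\sum_c\sqrt{p(c)}\ket c_C\ket c_{\bar C}\ket{\psi^c}_{RAB}$ of \cite{AJW}, with $P=RB$, $O=A\bar C$ and $Q=C$ in their notation. Their task discards $\bar C$. If coherence with $\bar C$ had to be kept, the convex-split step would need exponential entanglement whenever $I(RB:C)>0$, although $\Psi_{RBC}$ is classical on $C$.

\subsection*{Claims used in the theorem}

Tests of the first kind are known from \cite{HT}. We include a short construction.

\begin{claim}[Testing correlation]\label{claim:T}
For every $\eta>0$ there is $c_0>0$ such that, for large $n$, some test $T$ on $P^nQ^n$ satisfies $\Tr\, T\rho_{PQ}^{\otimes n}\ge1-2^{-c_0n}$ and $\Tr\, T(\rho_P^{\otimes n}\otimes\sigma)\le2^{-n(I-3\eta)}$ for all states $\sigma$ on $Q^n$.
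\end{claim}
\begin{proof}
Define three spectral projectors:
\begin{itemize}
\item $\Pi$, onto the eigenvalues of $\rho_{PQ}^{\otimes n}$ that are at least $2^{-n(S(PQ)+\eta)}$;
\item $\Pi_P$, onto the eigenvalues of $\rho_P^{\otimes n}$ that are at most $2^{-n(S(P)-\eta)}$;
\item $\Pi_Q$, onto the eigenvalues of $X=\Tr_{P^n}\Pi$ that are at most $2^{n(S(PQ)-S(Q)+2\eta)}$.
\end{itemize}
Since $\Tr X\le2^{n(S(PQ)+\eta)}$, the rank of $\id-\Pi_Q$ is at most $2^{n(S(Q)-\eta)}$. By Fact \ref{fact:hoef}, each of the three projectors changes a purification of $\rho_{PQ}^{\otimes n}$ by an exponentially small amount in norm. Hence $T=(\Pi_P\otimes\Pi_Q)\Pi(\Pi_P\otimes\Pi_Q)$ accepts this state with probability exponentially close to $1$. Moreover,
$$\Tr\, T(\rho_P^{\otimes n}\otimes\sigma)\le2^{-n(S(P)-\eta)}\,\Tr[\Pi_QX\Pi_Q\sigma]\le2^{-n(I-3\eta)}.\qedhere$$
\end{proof}

The second test estimates the state from a random sample of the copies, as in quantum key distribution \cite{BF}.

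\begin{claim}[Rejecting unentangled protocols]\label{claim:L}
In either case of Theorem \ref{thm:converse} there is $c_0>0$ such that, for large $n$, some $Q$-measured test $L$ satisfies $\Tr L\rho^{\otimes n}\ge1-2^{-c_0n}$ and $\Tr L\xi\le2^{-c_0n}$ for all $\xi\in\Sep_M(\rho_P^{\otimes n})$.
\end{claim}
\begin{proof}
{\bf 1. The test:} Fix informationally complete measurements $\{\Gamma^x\}$ on $PO$ and $\{\Lambda^y\}$ on $Q$. The distribution $\pi_\sigma$ of $(x,y)$ determines the state $\sigma$ being measured. We compare distributions in the maximum norm. By compactness and (\ref{eq:K}), there is $\kappa>0$ with the following property.
\begin{itemize}
\item In case (a), no $(\sigma,v)\in\mathcal K$ has both $\|\pi_\sigma-\pi_\rho\|\le4\kappa$ and $v\le r+\kappa$.
\item In case (b), no separable state $\sigma$ has $\|\pi_\sigma-\pi_\rho\|\le4\kappa$.
\end{itemize}
Choose $\zeta\in(0,1/4)$. In case (a), take it so small that $(r+\zeta)/(1-2\zeta)\le r+\kappa$. Let $s=\lceil\zeta n\rceil$.

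The test measures every copy with $\Gamma\otimes\Lambda$ and draws a uniformly random set $\mathcal S\subset[n]$ of size $s$. It accepts if the empirical distribution of the outcomes in $\mathcal S$ is within $\kappa$ of $\pi_\rho$. This test is $Q$-measured. By Fact \ref{fact:hoef}, there is $c_1>0$ such that for large $n$:
\begin{itemize}
\item[(i)] the state $\rho^{\otimes n}$ is rejected with probability at most $2^{-c_1n}$;
\item[(ii)] for every fixed string of outcomes, the empirical distributions on $\mathcal S$ and on its complement differ by more than $2\kappa$ with probability at most $2^{-c_1n}$.
\end{itemize}
Put $c_0=\min\{\zeta,c_1/2\}$.

\medskip
\noindent{\bf 2. Acceptance gives a separable state near $\rho$:} Suppose that $\xi=\sum_w\nu(w)\alpha^w\otimes\beta^w$ lies in $\Sep_M(\rho_P^{\otimes n})$ and has $p:=\Tr L\xi>2^{-c_0n}$. Running the test on $\xi$ defines a measure on $(w,\mathcal S,x^n,y^n)$ of total mass at most $1$. Acceptance has mass $p$. Let $i$ be uniform outside $\mathcal S$, and write $\mathbb E$ for expectation conditioned on acceptance.

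The variable $U=(w,\mathcal S,x_{\mathcal S},y_{\mathcal S},i)$ determines whether the test accepts. Given $U$, the state of copy $i$ before it is measured is a product $\hat\alpha^U\otimes\hat\beta^U$ of normalized states. Let $\sigma=\mathbb E[\hat\alpha^U\otimes\hat\beta^U]$. Then $\pi_\sigma$ is the conditional expectation of the empirical distribution outside $\mathcal S$. By (ii), for large $n$,
$$\|\pi_\sigma-\pi_\rho\|\le3\kappa+2^{-c_1n}/p\le4\kappa.$$
In case (b) this is a contradiction.

\medskip
\noindent{\bf 3. The information in its decomposition:} In case (a) we have $(\sigma,v)\in\mathcal K$ for $v=\mathbb E\,\D(\hat\alpha^U\|\rho_P)$. Put
$$a=\Tr\,\Gamma^{x_{\mathcal S}}\alpha^w,\qquad q(x_{\mathcal S})=\Tr\,\Gamma^{x_{\mathcal S}}\rho_P^{\otimes s},$$
where $\Gamma^{x_{\mathcal S}}$ is the product of the sampled measurement operators. Since $\alpha^w\le M\rho_P^{\otimes n}$, the normalized conditional state of the unsampled copies of $P$ is at most
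$$\frac{Mq(x_{\mathcal S})}{a}\,\rho_P^{\otimes(n-s)}.$$
Its single-copy marginals are the states $\hat\alpha^U$. Fact \ref{fact:rel} and Jensen's inequality give
$$(n-s)\,v\le\mathbb E\log\frac{Mq(x_{\mathcal S})}a\le\log\Big(M\,\mathbb E\,\frac{q(x_{\mathcal S})}a\Big).$$
The conditional probability of $(w,\mathcal S,x_{\mathcal S})$ is at most $\nu(w)\binom ns^{-1}a/p$. Hence $\mathbb E[q(x_{\mathcal S})/a]\le1/p$, and
$$v\le\frac{\log(M/p)}{n-s}\le\frac{r+\zeta}{1-2\zeta}\le r+\kappa.$$
This contradicts the choice of $\kappa$.
\end{proof}

\subsection{A matching achievability bound}

We combine three known protocols.

\begin{fact}\label{fact:known}
Let $O$ be trivial and $r'>I$. There are protocols for $\rho^{\otimes n}$ with $M\le2^{nr'}$ and fidelity tending to $1$ of each of these kinds.
\begin{itemize}
\item[(1)] $g=1$ and $E\le Mn\log|Q|$, by convex split \cite{ADJ}.
\item[(2)] $g=M$ and $E=O(n)$, by state splitting \cite{ADHW} and teleportation.
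\end{itemize}
\end{fact}

\begin{fact}[{\cite[Corollary 2 and Claim 4]{AJW}}, in i.i.d.\ form]\label{fact:ajw}
Let $\rho_{PW}$ be classical on $W$, let $q$ be a distribution of full support on $W$, and let $r>\D(\rho_{PW}\|\rho_P\otimes q)$. Suppose that Alice knows $\lfloor2^{nr}\rfloor$ pairwise independent strings $W_j$, each distributed as $q^{\otimes n}$. Then she can measure her purification of $\rho_P^{\otimes n}$ and obtain an index $j$ such that the fidelity of the state of $P^nW_j$ with $\rho_{PW}^{\otimes n}$ tends to $1$.
\end{fact}

For $r,\gamma\ge0$, consider sequences of $(M_n,g_n,E_n)$-protocols for $\rho_{PQ}^{\otimes n}$ with $M_n\le2^{nr}$, $g_n\le2^{n\gamma}$ and fidelity tending to $1$. Let $\mathsf e(r,\gamma)$ be the infimum of $\limsup_n\frac1n\log(1+E_n)$ over these sequences.

\begin{theorem}\label{thm:main}
For every state $\rho_{PQ}$, every $\gamma\ge0$ and every $r$ with $I<r<J$,
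$$\mathsf e(r,\gamma)=\max\{I-\gamma,0\}.$$
Such rates $r$ exist exactly when $\rho$ is not classical on $Q$. For $r>J$, fidelity tending to $1$ is achieved with $g=1$, $E=0$ and $O(n)$ shared random bits.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:converse}(a), and the second sentence is Claim \ref{claim:J}.

\medskip
\noindent{\bf Rates below $J$:} Choose $r'\in(I,r)$. Divide the copies into blocks of lengths $n_1=\min\{n,\lfloor n\gamma/r'\rfloor\}$ and $n_2=n-n_1$. Each block is empty or has length linear in $n$. For the second block, use protocol (1) of Fact \ref{fact:known}, with $N\le2^{n_2r'}$ positions. For the first block, share $N$ independent copies of the resource of protocol (2).

Alice runs protocol (1) and obtains $j$. She then runs protocol (2) on the $j$-th copy of its resource, obtains a message $m$, and sends $(m,j)$. The messages with a given $m$ form one class. For this class, Bob applies the decoder for $m$ to all $N$ copies, and joins the $j$-th result to the $j$-th position of protocol (1).

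The output is the tensor product of the outputs of the two protocols, so the fidelity tends to $1$. The costs are
$$M\le2^{nr'},\qquad g\le2^{n_1r'}\le2^{n\gamma},\qquad E=O(nN)=O\big(n\,2^{n\max\{r'-\gamma,0\}}\big).$$
Now let $r'$ decrease to $I$.

\medskip
\noindent{\bf Rates above $J$:} Fix an optimal decomposition in (\ref{eq:J}). Choose a dyadic distribution $q$ of full support so close to $p$ that $\D(\rho_{PW}\|\rho_P\otimes q)=J+\D(p\|q)<r$. For some $k=O(n)$ with $k\ge nr$, a sample of $q^{\otimes n}$ is a function of $k$ uniform bits. Let Alice and Bob share two uniform elements $u,u'$ of the field of size $2^k$. Index the positions by distinct field elements $j$, and compute $W_j$ from $u+u'j$. These strings are pairwise independent. Bob prepares in position $j$ the product of the states $\beta^w$ specified by $W_j$, and Alice selects $j$ by Fact \ref{fact:ajw}.
\end{proof}

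\section{Port-based teleportation}\label{sec:pbt}

Let $\Phi_{PQ}$ be maximally entangled in dimension $d$. A protocol for $\Phi$ teleports Alice's register $P'$, and $f=\F(\omega,\Phi)^2$ is its entanglement fidelity. Port-based teleportation with an arbitrary resource state is the case $g=1$. The schemes of Kim and Jeong \cite{KJ}, in which Bob selects a port and applies one of $g$ Pauli corrections, are also covered, since he can apply the correction to every port.

\begin{theorem}\label{thm:pbt}
Every $(M,g,E)$-protocol for $\Phi$ with entanglement fidelity $f>0$ satisfies
$$gE\ge\frac{f^2d^2}{16}\log\frac{fd}{32}.$$
Fix $f\in(0,1)$. For $d=2^n$ with $n$ large, and $g=4^\ell$ with $\ell\in\{0,\dots,n\}$, the least entanglement that achieves entanglement fidelity at least $f$ is $\Theta(d^2\log d/g)$.
\end{theorem}
\begin{proof}
For the lower bound we may assume $fd>32$. Take $T=\Phi$, so that $t=1/d^2$. Take
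$$L=d\int\ketbra{\bar\phi}_P\otimes\ketbra\phi_Q\,\mathrm d\phi=\frac{\id+d\,\Phi}{d+1},$$
where $\phi$ is a Haar random unit vector and $\bar\phi$ is its complex conjugate. By Carath\'eodory's theorem, the integral equals a finite convex combination. Taking the partial trace over $P$ shows that the weighted operators $d\ketbra\phi$ form a measurement, so $L$ is $Q$-measured.

Both tests accept $\Phi$ with certainty. A separable state has overlap at most $1/d$ with $\Phi$, so we may take $b=2/d$. Apply Theorem \ref{thm:oneshot} with $\lambda=4/(fd^2)$ and $2^\mu=fd/16$. Then $\sqrt{t/\lambda}=\sqrt f/2$ and $2^{\mu+1}b=f/4$. It follows that
$$\frac{4gE}{fd^2}\ge\frac f4(\mu-1)=\frac f4\log\frac{fd}{32}.$$

For the upper bound, $N$ maximally entangled ports of dimension $d'$ achieve entanglement fidelity at least $1-(d'^2-1)/N$ \cite{IH,BK}. Teleport $n-\ell$ qubits in this way, with $N=\lceil4^{n-\ell}/(1-f)\rceil$. Give every port $\ell$ further ebits. Once the port is determined, Alice sends the remaining $\ell$ qubits through its ebits by ordinary teleportation. This uses $4^\ell$ corrections and $nN=O(d^2\log d/g)$ ebits.
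\end{proof}

\noindent{\bf Comparison with previous work:} The lower bounds in \cite{Ishizaka,CLMSSW} concern the number of ports, which must be $\Omega(d^2)$ at constant fidelity. Ishizaka \cite{Ishizaka} also uses a monogamy relation, to bound the fidelity for a given number of ports. The bound in \cite{KPP} concerns the dimension of the program register of a universal processor. These results allow a resource with many ports and little entanglement, which is what pairwise independence provides for classical positions. Theorem \ref{thm:pbt} rules out such a resource. We are not aware of an earlier lower bound of this order on the entanglement of an arbitrary resource state.

\subsection*{Conclusion}

In the i.i.d.\ setting and near the optimal rate, the convex-split lemma with limited randomness of \cite{AJW} holds for no state beyond those that are classical on $Q$. For every other state and every rate between $I$ and $J$, correlating disjoint positions cannot lower the exponent of the entanglement. Allowing corrections lowers it by exactly their rate, until it reaches zero.

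Some questions remain. We have not determined what happens at the rate $r=J$ itself. Theorem \ref{thm:pbt} is tight for fixed fidelity only. We do not know whether its factor $f^2$ can be improved to $f$, or how the entanglement of port-based teleportation must grow as $f\to1$ when the number of ports is unlimited.

\end{document}
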